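\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Har}{\mathcal{H}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\title{Network-robust standard errors under block randomization:\\ a sharp bound on undercoverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao and Ding make the network HAC variance estimator conservative by removing the negative eigenvalues of its kernel. Their proof needs independent treatment assignments, but their main application is block randomized. We determine how much of the guarantee survives blocking. Suppose that treatment is binary, interference has range $r$, the bandwidth is $b\ge 2r$, and no unit has more than half of its block within distance $2r$. Let $\rho$ be the largest share of a block within distance $b+2r$ of one of its members. In finite samples, the oracle version of the adjusted estimator has expectation at least $1-\rho$ times the variance it targets. We construct experiments showing that this constant cannot be improved for any rational $\rho\in(0,1]$. Under boundedness, overlap, nondegeneracy and neighborhood growth conditions, the worst-case asymptotic coverage of the nominal $95\%$ interval is therefore $2\Phi(1.96\sqrt{1-\rho})-1$. Without the eigenvalue adjustment, coverage can tend to zero however small $\rho$ is. When neighborhoods grow slowly enough, a modified kernel restores nominal coverage under every block design.
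\end{abstract}

\section{Introduction}

Regression with network-robust standard errors is a convenient way to analyze an experiment with spillovers. \citet{Leung2022} studied the network heteroskedasticity and autocorrelation consistent (HAC) estimator of \citet{KMS2021} from the design-based perspective, allowing the exposure mapping to be misspecified. \citet{GaoDing2025} developed the corresponding theory for weighted least squares (WLS). They observed that heterogeneous effects can make the HAC estimator too small, because its kernel $K_n$ is indefinite. They obtained conservative inference by replacing $K_n$ with its positive part $K_n^+$.

This theory rests on independent assignments. \citet{Leung2022} assumes them, and \citet{GaoDing2025} use his weak dependence theorem. Both papers, however, analyze the experiment of \citet{Paluck2016}, which treated a fixed number of students in blocks defined by gender and grade. They account for the blocks in the propensity scores but not in the kernel. Blocking makes the treatments of distant units dependent, so the HAC estimator omits covariances that are not zero.

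One might expect the omission to be harmless, since treatments within a block are negatively correlated. It is not. Let each block consist of two pairs of friends, and let every unit's outcome equal the treatment of its friend. All units are identical, yet the HAC estimator converges to half of the variance, with or without the adjustment (Example \ref{ex:four}). This raises the question of how large the error can be in general, and what controls it.

We show that it is controlled by one number, which can be computed before the experiment. Let interference have range $r$ and let the bandwidth be $b\ge2r$. Define $\rho$ as the largest share of a block that lies within distance $b+2r$ of one of its members. Assume that the corresponding share at distance $2r$ is at most one half, which is automatic if $\rho\le1/2$. We obtain three results.

First, the oracle version of the adjusted estimator has expectation at least $1-\rho$ times the variance it targets (Theorem \ref{thm:main}). This finite-sample inequality has no error term. It places no further restriction on the block sizes, the treated fractions, the degrees or the form of the outcomes. Under the regularity conditions of Section \ref{sec:assumptions}, it gives a lower bound on the coverage of the regression-based intervals, with or without covariates.

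Second, the constant is sharp. For $r=1$, every bandwidth $b\ge2$ and every rational $\rho\in(0,1]$, we construct experiments in which the ratio of the estimated to the true variance is arbitrarily close to $1-\rho$ (Theorem \ref{thm:sharp}). The blocks can be arbitrarily large. With matched pairs, coverage can be arbitrarily close to zero. Thus the guarantee of \citet{GaoDing2025} extends to designs with $\rho\to0$, and no fixed positive bound on $\rho$ suffices.

Third, the inequality depends on the eigenvalue adjustment. For the unadjusted kernel, the ratio can be zero however small $\rho$ is, even when all unit-level effects vanish (Theorem \ref{thm:uniform}). The adjustment was designed to handle heterogeneous effects, and it turns out to protect against blocking as well.

Other variance estimators are available for dependent designs. \citet{AronowSamii2017}, \citet{HMS2026} and \citet{KlosinRoth2026} cover general designs under a correctly specified exposure mapping. \citet{ParkWager2026} give a jackknife that is conservative in expectation under stratified randomization. Our question is instead about the exact error of the HAC standard errors already in use. To our knowledge, neither the bound $1-\rho$ nor its sharpness was known. Section \ref{sec:related} gives a closer comparison.

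\paragraph*{Organization of the paper}
Section \ref{sec:setup} describes the design and the estimators. Section \ref{sec:bound} states the inequality and its consequences for coverage. Section \ref{sec:sharp} constructs the extremal experiments. Section \ref{sec:repair} modifies the kernel for blocks with a large share, and Section \ref{sec:discussion} lists what remains open. The proofs are in the appendix.

\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For symmetric matrices, $Q\succeq Q'$ means that $Q-Q'$ is positive semi-definite. The matrix $Q^+$ is obtained from $Q$ by setting its negative eigenvalues to zero. Let $\Phi$ be the standard normal distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

\section{Design, estimators and assumptions}\label{sec:setup}

\subsection{Block-randomized network experiments}

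There are $n$ units in a fixed undirected network with path distance $\ell(i,j)$. Let $\N(i,s)=\{j:\ell(i,j)\le s\}$. Unit $i$ has fixed potential outcomes $Y_i(d)$, $d\in\{0,1\}^n$. We observe $Y_i=Y_i(D)$, and the assignment $D$ is the only source of randomness.

\begin{assumption}[Block randomization]\label{a:design}
The blocks are fixed disjoint sets of units. Independently across blocks, a uniformly random subset of block $B$ is treated, with a fixed size between $1$ and $|B|-1$. Units outside all blocks are never treated.
\end{assumption}

Complete randomization and matched pairs are special cases. The blocks may be related to the network and the potential outcomes in any way. We measure their concentration in the network by
\begin{equation}\label{eq:share}
\rho_B(s)=\max_{l\in B}\frac{|\N(l,s)\cap B|}{|B|},\qquad \rho(s)=\max_B\rho_B(s).
\end{equation}
A random variable attached to unit $i$ is \emph{$r$-local} if it is a function of $(D_j:j\in\N(i,r))$.

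Each unit has an exposure $T_i$, a known function of $D$ with values in a fixed finite set $\mathcal T$. It need not determine the outcome. Define $\pi_i(t)=\PP(T_i=t)$, $\mu_i(t)=\E(Y_i\mid T_i=t)$ and $\mu(t)=n^{-1}\sum_i\mu_i(t)$. The estimand is $\tau=\sum_tg_t\mu(t)$ for a fixed vector $g$. All expectations refer to the block design.

\subsection{Regression-based estimators}

Let $z_i=(1(T_i=t):t\in\mathcal T)$, and let $x_i$ be fixed covariates with $\sum_ix_i=0$. We consider the three regressions of \citet{GaoDing2025}, in which the regressor $C_i$ is $z_i$, $(z_i,x_i)$ or $(z_i,z_i\otimes x_i)$. With weights $w_i=1/\pi_i(T_i)$, define
\[
\hat H=\frac1n\sum_{i=1}^nw_iC_iC_i^\top,\quad H=\E\hat H,\quad
\hat\beta=\hat H^{-1}\frac1n\sum_{i=1}^nw_iC_iY_i,\quad
\beta=H^{-1}\frac1n\sum_{i=1}^n\E(w_iC_iY_i).
\]
Because the covariates are centered, $H$ is block diagonal with the identity as its first block. The first $|\mathcal T|$ entries of $\beta$ are therefore the $\mu(t)$. Padding $g$ with zeros, we have $\tau=g^\top\beta$, and the estimator is $\hat\tau=g^\top\hat\beta$. Without covariates, it is the H\'ajek estimator.

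The oracle and estimated scores are
\[
U_i=g^\top H^{-1}w_iC_i(Y_i-C_i^\top\beta),\qquad
\hat U_i=g^\top\hat H^{-1}w_iC_i(Y_i-C_i^\top\hat\beta).
\]
For a symmetric $n\times n$ kernel $Q$, define
\[
\sigma_n^2=\Var\Big(n^{-1/2}\sum_{i=1}^nU_i\Big),\qquad \hat\sigma^2(Q)=n^{-1}\hat U^\top Q\hat U.
\]
Then $\hat\sigma^2(Q)/n$ is the sandwich variance estimator from the WLS fit, and $n^{-1}U^\top QU$ is the oracle version of $\hat\sigma^2(Q)$. The uniform kernel $K_n$ with bandwidth $b$ has entries $1(\ell(i,j)\le b)$. The adjusted estimator of \citet{GaoDing2025} is $\hat\sigma^2(K_n^+)$.

\subsection{Assumptions for the asymptotic results}\label{sec:assumptions}

The finite-sample inequality needs none of the assumptions in this subsection. For the asymptotic results, the range $r=r_n$ and the bandwidth $b=b_n$ may grow. Following \citet{Leung2022}, let $D^{(i,s)}$ agree with $D$ on $\N(i,s)$ and with an independent copy of $D$ elsewhere, and put $\theta_{n,s}=\max_i\E|Y_i(D)-Y_i(D^{(i,s)})|$.

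\begin{assumption}[Boundedness and overlap]\label{a:bounded}
The potential outcomes and the covariates are uniformly bounded, and the covariates have fixed dimension. The $\pi_i(t)$ are bounded away from zero. So is the smallest eigenvalue of $n^{-1}\sum_ix_ix_i^\top$, if covariates are used.
\end{assumption}

\begin{assumption}[Interference and neighborhood growth]\label{a:local}
(a) Each $T_i$ is $r_n$-local, $n\theta_{n,r_n}\to0$ and $b_n\ge2r_n$. (b) $\max_i|\N(i,2r_n)|=o(n^{1/4})$ and $\max_i|\N(i,b_n)|=O(n^{1/2})$.
\end{assumption}

\begin{assumption}[Nondegeneracy]\label{a:var}
$\liminf_n\sigma_n^2>0$.
\end{assumption}

If $Y_i(d)$ depends only on the treatments within distance $r_n$, then $\theta_{n,r_n}=0$. Assumption \ref{a:local} also covers exponentially decaying interference on networks with polynomial neighborhood growth, with $r_n$ and $b_n$ of order $\log n$. It asks more of the bandwidth than \citet{GaoDing2025} do, since $b_n$ must be at least twice the distance at which interference becomes $o(1/n)$.

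\section{The adjusted estimator under block randomization}\label{sec:bound}

\subsection{A finite-sample inequality}

\begin{example}\label{ex:four}
The network consists of disjoint pairs of friends, and $i'$ denotes the friend of $i$. Each block contains two pairs and has two treated units. Let $T_i=D_i$, $Y_i=D_{i'}$ and $\tau=\mu(1)-\mu(0)$. Then $\mu_i(1)=1/3$ and $\mu_i(0)=2/3$, and without covariates
\[
U_i=(2D_i-1)(2D_{i'}-1)+1/3.
\]
The product of $2D_i-1$ over a block is one, so the four scores in a block coincide. The variance of their sum is $16\,\E U_i^2$. For every bandwidth $b\ge1$, we have $K_n^+=K_n$, and the block contributes only $8\,\E U_i^2$ to $\E(U^\top K_n^+U)$. Here $\rho(s)=1/2$ for all $s\ge1$.
\end{example}

In this example the missing fraction of the variance equals the share in \eqref{eq:share}. Theorem \ref{thm:main} below shows that the share bounds the missing fraction in general.

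\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{a:design} holds, $b\ge2r\ge0$ and $\rho(2r)\le1/2$. Let $Q$ be a fixed symmetric matrix with $Q\succeq0$ and $Q\succeq K_n$, such as $Q=K_n^+$. Then for all $r$-local $X_1,\ldots,X_n$,
\begin{equation}\label{eq:main}
\E(X^\top QX)\ \ge\ \{1-\rho(b+2r)\}\Var\Big(\sum_{i=1}^nX_i\Big).
\end{equation}
\end{theorem}

When the outcomes and exposures are $r$-local, Theorem \ref{thm:main} applies to $X=U$. If $r=b=0$ and all blocks have size $m$, the constant is the familiar degrees-of-freedom factor $(m-1)/m$. In general, the constant does not deteriorate with the number of blocks that a neighborhood meets, or with the order of the interactions in the outcomes.

The proof writes the covariance matrix of $X$ as a sum of positive semi-definite pieces, one for each pair of units in a common block. For a pair at distance at most $b+2r$, we discard the piece, using $Q\succeq0$. For a pair farther apart, we use $Q\succeq K_n$ and evaluate the piece exactly. The main step is to show that the distant pairs account for a fraction $1-\rho(b+2r)$ of the variance, at every order of interaction.

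\begin{remark}
Applications often restrict the analysis to the units that satisfy overlap. Theorem \ref{thm:main} and its proof are unchanged if $X$, $K_n$ and $Q$ are indexed by a fixed subset of the units, with distances and shares still computed in the full network.
\end{remark}

\subsection{Coverage of the regression-based intervals}

To turn \eqref{eq:main} into a statement about coverage, we need a normal limit and control of the estimated scores. Write $\rho_n=\rho(b_n+2r_n)$.

\begin{theorem}\label{thm:coverage}
Under Assumptions \ref{a:design}--\ref{a:var}, the following hold for each of the three regressions.
\begin{itemize}
\item[(a)] $\sqrt n(\hat\tau-\tau)/\sigma_n$ converges in distribution to a standard normal variable.
\item[(b)] If $\rho(2r_n)\le1/2$ for all large $n$ and $\limsup_n\rho_n\le\rho\le1$, then
\begin{equation}\label{eq:coverage}
\liminf_{n\to\infty}\PP\big\{|\hat\tau-\tau|\le z_\alpha\hat\sigma(K_n^+)/\sqrt n\big\}\ \ge\ 2\Phi\big(z_\alpha\sqrt{1-\rho}\big)-1.
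\end{equation}
If moreover $\rho<1$, the interval based on $\hat\sigma^2(K_n^+)/(1-\rho_n)$ has asymptotic coverage at least $1-\alpha$.
\end{itemize}
\end{theorem}

Assumption \ref{a:local} implies $\max_i|\N(i,b_n+2r_n)|=o(n^{3/4})$. Hence $\rho_n\to0$ under complete randomization, and whenever every block contains a nonvanishing fraction of the population. In these cases the intervals of \citet{GaoDing2025} need no correction.

\subsection{Relation to other variance bounds}\label{sec:related}

Without interference, \citet{CR2024} show that clustering below the level of the strata can understate the variance in paired and small-strata experiments. Under interference, \citet{SAH2021} show that pairing can combine with spillovers to create additional dependence, and they give conditions for consistency of point estimators. \citet{HeTchetgen2026} prove conservativeness of HAC-type estimators in a framework that does not rely on exposure mappings. \citet{Yap2026} studies the optimality of eigenvalue truncation as a correction for heterogeneous means. Our contribution is the exact constant when the share does not vanish. The normal limit in Theorem \ref{thm:coverage}(a) is a supporting step, obtained by a standard form of Stein's method.

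The jackknife of \citet{ParkWager2026} is based on the Poincar\'e inequality. We use that inequality only to bound stochastic errors. It overstates the contribution of higher-order interactions to the variance, so Theorem \ref{thm:main} requires an exact decomposition instead.

The closest mathematical results are the correlation inequalities for random permutations of \citet{CLL2006} and \citet{BCLM2011}. For functions of disjoint sets of treatments, they imply that the variance of a sum is at most twice the sum of the variances. We take from that work the use of random transpositions, which preserve locality. Inequality \eqref{eq:key} in our proof resembles the octopus inequality of \citet{CLR2010}, but the role of the central vertex is played by a different unit in each term. We prove it directly.

\section{Sharpness of the bound}\label{sec:sharp}

\subsection{Worst-case coverage}

Fix a bandwidth $b\ge2$, an even block size $m$ and an integer $1\le s\le m/2$. Put $\rho=2s/m$. Every rational $\rho\in(0,1]$ arises in this way, with $m$ as large as we like. Call a sequence of experiments with $n\to\infty$ \emph{regular} if it has the following properties.
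\begin{itemize}
\item[(i)] Every unit lies in a block of size $m$, half of which is treated. Moreover, $\rho(2)\le1/2$ and $\rho(b+2)=\rho$.
\item[(ii)] The components of the network have bounded size, and the outcomes are $1$-local.
\item[(iii)] $T_i=D_i$, $\tau=\mu(1)-\mu(0)$, there are no covariates, and $\mu_i(t)=0$ for all $i$ and $t$.
\item[(iv)] Assumptions \ref{a:design}--\ref{a:var} hold with $r_n=1$ and $b_n=b$.
\end{itemize}
These properties rule out large neighborhoods, long-range interference and heterogeneous exposure effects as sources of failure.

\begin{theorem}\label{thm:sharp}
For every $\epsilon>0$, there is a regular sequence for which $\hat\sigma^2(K_n^+)/\sigma_n^2$ converges in probability to a constant in $[1-\rho,\,1-\rho+\epsilon]$.
\end{theorem}

Theorems \ref{thm:coverage} and \ref{thm:sharp} together show that, for rational $\rho\in(0,1]$, the right side of \eqref{eq:coverage} is the infimum of the asymptotic coverage over the experiments allowed in Theorem \ref{thm:coverage}(b). They also show that $1/(1-\rho)$ is the smallest multiplier of $\hat\sigma^2(K_n^+)$ that restores nominal coverage over this class. Taking $m=2$ and $s=1$ shows that no finite multiplier works for all matched-pair designs. Table \ref{tab:coverage} evaluates the formula.

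\begin{table}[ht]
\centering
\caption{Worst-case asymptotic coverage of the nominal $95\%$ interval based on $K_n^+$}\label{tab:coverage}
\begin{tabular}{lccccccc}
\hline\hline
Share $\rho$ & 0.05 & 0.10 & 0.25 & 0.50 & 0.75 & 0.90 & 1\\
Coverage & 0.944 & 0.937 & 0.910 & 0.834 & 0.673 & 0.465 & 0\\
\hline\hline
\end{tabular}
\end{table}

Theorem \ref{thm:uniform} below shows that the unadjusted kernel admits no such bound.

\begin{theorem}\label{thm:uniform}
There is a regular sequence for which $\hat\sigma^2(K_n)/\sigma_n^2\to0$ in probability.
\end{theorem}

Along this sequence, the interval based on $K_n$ has coverage tending to zero, whether negative variance estimates are replaced by zero or by their absolute values. If $\rho=0.05$, the interval based on $K_n^+$ has asymptotic coverage above $94\%$ on the same data.

\subsection{The construction}\label{sec:construction}

The idea is to make the estimation error depend on the difference of two treatment counts, while the variance estimator sees only their sum. Blocking reduces the variance of the sum by the factor $1-\rho$ relative to that of the difference. Both theorems use disjoint copies of one network, which depends on an integer $M$.

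\paragraph*{The core}
The core has six classes of units, $\mathcal C_a^+$ and $\mathcal C_a^-$ for $a=1,2,3$. Each class is divided into $32$ cells labeled by the integers modulo $32$. A cell has $M$ units if $a\in\{1,2\}$, and $M^2$ units if $a=3$. Let
\begin{equation}\label{eq:Lambda}
\Lambda=\begin{pmatrix}32&32&24\\32&32&28\\24&28&9\end{pmatrix},\qquad
\Lambda'=\begin{pmatrix}4&16&0\\16&32&4\\0&4&0\end{pmatrix}.
\end{equation}
We define a symmetric and reflexive relation on cells, called \emph{linkage}. Each cell of $\mathcal C_a^\pm$ is to be linked to $\Lambda_{aa'}$ cells of $\mathcal C_{a'}^\pm$ and to $\Lambda'_{aa'}$ cells of $\mathcal C_{a'}^\mp$. For two distinct classes with prescribed count $k$, link two cells if their labels add to one of $0,\ldots,k-1$ modulo $32$. Within a class with $a\in\{1,2\}$, link all cells. Within a class with $a=3$, link cells whose labels are at cyclic distance at most $4$.

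\paragraph*{The network}
For each pair of distinct linked cells, add a private path of $b-1$ new units. Join its first unit to every unit of one cell and its last unit to every unit of the other. Add two sets $J^+$ and $J^-$ of $s$ units each, and join every unit of $J^\pm$ to every unit of $\mathcal C_1^\pm\cup\mathcal C_2^\pm$. Finally, add $m-2s$ isolated units. There are no other edges.

\paragraph*{The design}
Take a number of copies that is a multiple of $m$. In each copy, $J^+$, $J^-$ and the isolated units form one block. Arrange the copies in groups of $m$. Each remaining unit forms a block with its counterparts in the other copies of its group. Treat half of every block.

\paragraph*{The outcomes}
Within a copy, let $u_a^\pm$ be the indicator vector of $\mathcal C_a^\pm$ divided by the size of that class. For a parameter $\xi\ge0$, define
\begin{equation}\label{eq:psi}
h^\pm=\pm(4u_1^\pm-3u_2^\pm)+\xi(u_1^\pm-u_2^\pm),\qquad
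S^\pm=\sum_{l\in J^\pm}(2D_l-1),\qquad
\psi=S^+h^++S^-h^-.
\end{equation}
The outcomes are $Y_i=(2D_i-1)\psi_i/2$. Theorem \ref{thm:sharp} uses $\xi=0$ and a large fixed $M$. Theorem \ref{thm:uniform} uses $\xi^2=16(1-\rho)/\rho$ and any $M$.

\section{A kernel for concentrated blocks}\label{sec:repair}

When some blocks have a share near one, rescaling is costly or impossible. Those blocks can instead be built into the kernel. Fix $\rho_0\in(0,1/2]$, and call a block \emph{concentrated} if $\rho_B(b_n+2r_n)>\rho_0$. Let the $(i,j)$th entry of $L_n$ be one if some concentrated block meets both $\N(i,r_n)$ and $\N(j,r_n)$, and zero otherwise. Define
\[
Q_n=K_n^++(L_n-K_n^+)^+.
\]
If no block is concentrated, then $Q_n=K_n^+$.

\begin{theorem}\label{thm:repair}
Suppose that Assumptions \ref{a:design}--\ref{a:var} hold and $\|L_n\|=O(n^{1/2})$. Then the interval based on $\hat\sigma^2(Q_n)/(1-\rho_0)$ has asymptotic coverage at least $1-\alpha$. The condition on $L_n$ holds for every block design if $\max_i|\N(i,b_n+2r_n)|=O(n^{1/6})$.
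\end{theorem}

Theorem \ref{thm:repair} needs no bound on the shares. It works because a concentrated block has fewer than $\max_i|\N(i,b_n+2r_n)|/\rho_0$ members, so $L_n$ stays sparse. Large blocks, which would make $L_n$ dense, are handled by the inequality.

\section{Remaining questions}\label{sec:discussion}

We have not settled three points. First, for $1/2<\rho(b+2r)<1$, we do not know whether the condition $\rho(2r)\le1/2$ can be dropped from Theorem \ref{thm:main}. Second, the proof is specific to two treatment arms. Third, Theorem \ref{thm:coverage} does not cover the shorter bandwidths that \citet{Leung2022} and \citet{GaoDing2025} permit when interference has unbounded range.

Our results describe the worst case, and they do not show that any published standard error is too small. For the experiment of \citet{Paluck2016}, \citet{GaoDing2025} use $b=2$ and report an average path length of $3.37$. The relevant radius $b+2r$ is at least $4$, which suggests that the share is not small. We have not computed it. It depends only on the network, the block labels and the radius, so it can be reported together with the bandwidth.

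\appendix

\section{Proofs}

Section \ref{app:aux} contains the auxiliary results. Lemmas \ref{lem:shrink} and \ref{lem:block} give the finite-sample inequality, and Lemmas \ref{lem:limit} and \ref{lem:linear} give the asymptotic approximations. The later subsections prove the theorems in order.

\paragraph*{Notation}
For a finite set $\Omega$, let $\binom{\Omega}{j}$ be the family of its $j$-element subsets. We write $R+a$ for $R\cup\{a\}$ and $R-a$ for $R\setminus\{a\}$. Real functions on $\binom\Omega j$ carry the inner product $\langle f,f'\rangle=\sum_Sf(S)f'(S)$. Such a function is \emph{harmonic} if
\[
\sum_{a\in\Omega\setminus R}f(R+a)=0\qquad\text{for every }R\in\tbinom{\Omega}{j-1}.
\]
The condition is vacuous for $j=0$. Let $\Har_j(\Omega)$ be the space of harmonic functions. For a function $f$ of subsets or of assignments, let $f^{ll'}$ be $f$ with the roles of $l$ and $l'$ exchanged, and put $\nabla_{ll'}f=f-f^{ll'}$.

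We use the following classical decomposition; see \citet{Filmus2016} and \citet{FilmusMossel2019}. Let $|B|=m$, and choose a $k$-element subset of $B$ uniformly. The $L^2$ space of this distribution is an orthogonal sum
\begin{equation}\label{eq:slice}
\mathcal V_0\oplus\mathcal V_1\oplus\cdots\oplus\mathcal V_{\min(k,m-k)}.
\end{equation}
Here $\mathcal V_0$ consists of the constants and each $\mathcal V_j$ is invariant under permutations of $B$. There is a linear isometry from $\mathcal V_j$ onto $\Har_j(B)$ that commutes with these permutations.

\subsection{Auxiliary results}\label{app:aux}

Lemma \ref{lem:shrink} bounds the cost of removing one point from the domain of a harmonic function.

\begin{lemma}\label{lem:shrink}
Let $W$ and $O$ be disjoint sets with $|W|=k$ and $|O|=q\ge k+1$. Put $m=k+q+1$, and fix $o\in O$ and $0\le p\le k$. For every $f\in\Har_p(W\cup O)$, there is $\tilde f\in\Har_p(W\cup(O-o))$ that agrees with $f$ on $\binom Wp$ and satisfies
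\[
\|\tilde f\|^2\le\frac m{m-p}\|f\|^2.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:shrink}]
Averaging $f$ over the permutations of $O$ preserves harmonicity and the values on $\binom Wp$, and it does not increase the norm. We may therefore assume that $f(S)=f_u(S\cap W)$, where $u=|S\cap O|\in\{0,\ldots,p\}$ and $f_u$ is a function on $\binom W{p-u}$. Write $\partial f_u(R)=\sum_{a\in W\setminus R}f_u(R+a)$. Harmonicity is equivalent to
\begin{equation}\label{eq:recursion}
\partial f_u+(q-u)f_{u+1}=0\qquad(0\le u<p).
\end{equation}
The functions $\tilde f_u=qf_u/(q-u)$ satisfy \eqref{eq:recursion} with $q-1$ in place of $q$. They define a harmonic function $\tilde f$ on $W\cup(O-o)$, and $\tilde f_0=f_0$. With $\lambda_u=\binom qu\|f_u\|^2/(q-u)$, we have
\begin{equation}\label{eq:norms}
\|f\|^2=\sum_{u=0}^p(q-u)\lambda_u,\qquad\|\tilde f\|^2=\sum_{u=0}^p\binom{q-1}u\|\tilde f_u\|^2=q\sum_{u=0}^p\lambda_u.
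\end{equation}

In $W$, a set of size $t-1$ has $k-t+1$ supersets of size $t$, and a set of size $t$ has $t$ subsets of size $t-1$. The Cauchy--Schwarz inequality with $t=p-u$, together with \eqref{eq:recursion}, gives
\[
(q-u)^2\|f_{u+1}\|^2=\|\partial f_u\|^2\le(p-u)(k+1-p+u)\|f_u\|^2.
\]
Multiply by $\binom qu/(q-u)$ and use $(q-u)\binom qu=(u+1)\binom q{u+1}$ to obtain
\[
(u+1)(q-u-1)\lambda_{u+1}\le(p-u)(k+1-p+u)\lambda_u.
\]
Summing over $0\le u<p$ gives
\[
0\ge\sum_{u=0}^p\{u(q-u)-(p-u)(k+1-p+u)\}\lambda_u=\sum_{u=0}^p\{u(m-2p)-p(k+1-p)\}\lambda_u.
\]
Since $k+1\le m/2\le q$, we have $0<k+1-p\le(m-2p)/2$. Hence
\[
\sum_uu\lambda_u\le\frac p2\sum_u\lambda_u\le\frac{pq}m\sum_u\lambda_u.
\]
By \eqref{eq:norms}, $\|f\|^2\ge(1-p/m)\|\tilde f\|^2$.
\end{proof}

Lemma \ref{lem:block} is the inequality for one block and one order of interaction.

\begin{lemma}\label{lem:block}
Let $B$ be a block of size $m$ with $\rho_B(2r)\le1/2$. Let $b\ge2r$, $Q\succeq0$, $Q\succeq K_n$ and $1\le j\le m/2$. Put $N_i=\N(i,r)\cap B$. Suppose that each $v_i\in\Har_j(B)$ is invariant under the permutations of $B\setminus N_i$. Then
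\[
\sum_{i,i'}Q_{ii'}\langle v_i,v_{i'}\rangle\ge\{1-\rho_B(b+2r)\}\Big\|\sum_iv_i\Big\|^2.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:block}]
\textbf{Step 1: decomposition over pairs.}
For $f\in\Har_j(B)$ and $l\in S$, harmonicity at $S-l$ gives $\sum_{a\notin S}f(S-l+a)=-f(S)$. Summing over unordered pairs in $B$, we obtain
\begin{equation}\label{eq:eigen}
\sum_{\{l,l'\}}\nabla_{ll'}f(S)=\sum_{l\in S}\sum_{a\notin S}\{f(S)-f(S-l+a)\}=j(m-j+1)f(S).
\end{equation}
Each $\nabla_{ll'}$ is self-adjoint, and $\nabla_{ll'}^2=2\nabla_{ll'}$. Therefore
\begin{equation}\label{eq:pairs}
2j(m-j+1)\sum_{i,i'}Q_{ii'}\langle v_i,v_{i'}\rangle=\sum_{\{l,l'\}}\ \sum_{i,i'}Q_{ii'}\langle\nabla_{ll'}v_i,\nabla_{ll'}v_{i'}\rangle.
\end{equation}
Every inner sum on the right is nonnegative, because $Q\succeq0$.

\textbf{Step 2: distant pairs.}
For $l\in B$, define
\[
W_l=(\N(l,2r)\cap B)-l,\qquad O_l=B\setminus\N(l,2r),\qquad G_l=\sum_{i\in\N(l,r)}v_i.
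\]
By assumption, $|O_l|\ge|W_l|+1$. If $i\in\N(l,r)$, then $N_i\subseteq W_l+l$. Thus $G_l$ is invariant under the permutations of $O_l$, and $I_l=\|\nabla_{lo}G_l\|^2$ has the same value for all $o\in O_l$.

Suppose that $\ell(l,l')>b+2r$, so that $l'\in O_l$ and $l\in O_{l'}$. We have $\nabla_{ll'}v_i=0$ unless $i$ belongs to one of the disjoint sets $\N(l,r)$ and $\N(l',r)$. The kernel $K_n$ equals one within each of these sets and zero between them. Since $Q\succeq K_n$, the inner sum in \eqref{eq:pairs} is at least
\[
\|\nabla_{ll'}G_l\|^2+\|\nabla_{ll'}G_{l'}\|^2=I_l+I_{l'}.
\]
Each $l$ has at least $\{1-\rho_B(b+2r)\}m$ such partners. Hence the right side of \eqref{eq:pairs} is at least $\{1-\rho_B(b+2r)\}m\sum_lI_l$. With $v=\sum_iv_i$, it remains to prove
\begin{equation}\label{eq:key}
m\sum_{l\in B}I_l\ge2j(m-j+1)\|v\|^2.
\end{equation}

\textbf{Step 3: local representation.}
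We claim that there is a function $\gamma_i$ on $\binom Bj$, vanishing outside $\binom{N_i}j$, such that
\begin{equation}\label{eq:represent}
\langle v_i,f\rangle=\langle\gamma_i,f\rangle\qquad\text{for all }f\in\Har_j(B).
\end{equation}
By linear algebra, it suffices to show that $\langle v_i,f\rangle=0$ whenever $f\in\Har_j(B)$ vanishes on $\binom{N_i}j$. Let $\bar f$ be the average of such an $f$ over the permutations of $B\setminus N_i$. It is harmonic, it vanishes on $\binom{N_i}j$, and $\langle v_i,f\rangle=\langle v_i,\bar f\rangle$. If $|S\setminus N_i|=u+1\ge1$, choose $a\in S\setminus N_i$. Harmonicity at $S-a$ and invariance give
\[
(|B\setminus N_i|-u)\bar f(S)=-\sum_{a'\in N_i\setminus S}\bar f(S-a+a').
\]
The coefficient on the left is positive, and each set on the right has $u$ elements outside $N_i$. Induction on $u$ gives $\bar f=0$, which proves the claim.

Put $\gamma=\sum_i\gamma_i$ and $t_l=\sum_{S\ni l}\gamma(S)v(S)$. By \eqref{eq:represent},
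\begin{equation}\label{eq:tl}
\sum_{l\in B}t_l=j\langle\gamma,v\rangle=j\|v\|^2.
\end{equation}
If $l\in S$ and $\gamma_i(S)\ne0$, then $i\in\N(l,r)$ and $S-l\subseteq W_l$.

\textbf{Step 4: proof of \eqref{eq:key}.}
Define $f_l(R)=v(R+l)$ for $R\in\binom{B-l}{j-1}$. Then $f_l\in\Har_{j-1}(B-l)$ and $\sum_l\|f_l\|^2=j\|v\|^2$. We show that
\begin{equation}\label{eq:tlbound}
t_l^2\le\frac{m}{2(m-j+1)}\,I_l\|f_l\|^2.
\end{equation}
If $j-1>|W_l|$, then $t_l=0$. Otherwise, fix $o\in O_l$ and apply Lemma \ref{lem:shrink} with $W=W_l$, $O=O_l$ and $p=j-1$ to obtain $\tilde f_l$. For $R\in\binom{B\setminus\{l,o\}}{j-1}$, set
\[
\varphi(R+l)=\tilde f_l(R),\qquad\varphi(R+o)=-\tilde f_l(R).
\]
Set $\varphi(S)=0$ if $S$ contains both or neither of $l$ and $o$.

The function $\varphi$ is harmonic on $B$. At a set of size $j-1$ that contains neither $l$ nor $o$, the terms for $l$ and $o$ cancel and the others are zero. At a set that contains exactly one of them, the sum vanishes because $\tilde f_l$ is harmonic. At a set that contains both, every term is zero. Moreover, $\varphi^{lo}=-\varphi$ and $\|\varphi\|^2=2\|\tilde f_l\|^2$.

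Let $i\in\N(l,r)$ and $S\subseteq N_i$. Then $o\notin S$. Hence $\varphi(S)=0$ if $l\notin S$, and $\varphi(S)=\tilde f_l(S-l)=v(S)$ if $l\in S$. By \eqref{eq:represent},
\[
t_l=\sum_{i\in\N(l,r)}\langle\gamma_i,\varphi\rangle=\langle G_l,\varphi\rangle=\tfrac12\langle\nabla_{lo}G_l,\varphi\rangle.
\]
Thus $t_l^2\le I_l\|\tilde f_l\|^2/2$, and Lemma \ref{lem:shrink} gives \eqref{eq:tlbound}. Finally, \eqref{eq:tl}, \eqref{eq:tlbound} and the Cauchy--Schwarz inequality give
\[
(j\|v\|^2)^2\le\frac m{2(m-j+1)}\Big(\sum_lI_l\Big)\,j\|v\|^2,
\]
which implies \eqref{eq:key}.
\end{proof}

Part (c) of the next lemma uses Stein's method with the inverse of a Markov generator, in the manner of \citet{NP2009}.

\begin{lemma}\label{lem:limit}
Under Assumption \ref{a:design}, let the $X_i$ be $r$-local with $|X_i|\le1$. Put $\Delta=\max_i|\N(i,2r)|$, $F=\sum_i(X_i-\E X_i)$ and $V=\Var(F)$.
\begin{itemize}
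\item[(a)] $V\le4n\Delta^2$.
\item[(b)] $\Var(X^\top QX)\le16\Delta^2\|Q\|\,\E(X^\top QX)$ for every fixed $Q\succeq0$.
\item[(c)] If $V>0$, the Wasserstein distance between $F/\sqrt V$ and the standard normal distribution is at most $8\Delta^2(V^{-1/2}+\sqrt n/V)$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
Let $e$ range over the unordered pairs that lie in a common block $B$, with weight $\omega_e=1/|B|$. The pairs containing a given unit have total weight at most one, and $\sum_e\omega_e\le n/2$. Define
\[
\mathcal L=\sum_e\omega_e\nabla_e,\qquad\mathcal E(f,f')=\E(f\mathcal Lf')=\frac12\sum_e\omega_e\E(\nabla_ef\,\nabla_ef').
\]
By \eqref{eq:slice} and \eqref{eq:eigen}, the part of $\mathcal L$ that belongs to a block of size $m$ has eigenvalue $j(m-j+1)/m\ge1$ on $\mathcal V_j$ for $j\ge1$. The blocks are independent, so all eigenvalues of $\mathcal L$ on functions of mean zero are at least one. This gives the Poincar\'e inequality $\Var(f)\le\mathcal E(f,f)$.

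Let $\N(e,s)$ be the union of the $s$-neighborhoods of the two units in $e$. The vector $\nabla_eX$ is supported on $\N(e,r)$. It has at most $2\Delta$ nonzero entries, each at most $2$ in absolute value.

(a) We have $|\nabla_eF|\le4\Delta$, so $V\le\mathcal E(F,F)\le4n\Delta^2$.

(b) We have $\nabla_e(X^\top QX)=(\nabla_eX)^\top(QX+QX^e)$, and $X^e$ has the same distribution as $X$. By the Cauchy--Schwarz inequality,
\[
\E\{\nabla_e(X^\top QX)\}^2\le32\Delta\sum_{i\in\N(e,r)}\E(QX)_i^2.
\]
The pairs with $i\in\N(e,r)$ have total weight at most $\Delta$. Hence $\Var(X^\top QX)\le16\Delta^2\E\|QX\|^2$. Now use $\|QX\|^2\le\|Q\|X^\top QX$.

(c) A function on the support of the design depends only on the treatments in a set $N$ if and only if it is unchanged by every exchange $e$ disjoint from $N$. The operator $\mathcal L$ commutes with every exchange. Therefore $\mathcal L^{-1}(X_i-\E X_i)$ is $r$-local. Put
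\[
G=\mathcal L^{-1}F,\qquad Z_e=\nabla_eF\,\nabla_eG,\qquad\Gamma=\frac12\sum_e\omega_eZ_e.
\]
Then $\E\Gamma=V$ and $\mathcal E(G,G)=\E(F\mathcal L^{-1}F)\le V$. Also, $Z_e$ depends only on the treatments in $\N(e,2r)$. Write $e\sim e'$ if $e'$ meets $\N(e,2r)$. This relation is symmetric, and the pairs related to a given pair have total weight at most $2\Delta$. By the Poincar\'e and Cauchy--Schwarz inequalities,
\[
\Var(\Gamma)\le\frac18\sum_{e'}\omega_{e'}\E\Big(\sum_{e\sim e'}\omega_e\nabla_{e'}Z_e\Big)^2\le2\Delta^2\sum_e\omega_e\E Z_e^2\le64\Delta^4V.
\]
Let $\tilde F=F/\sqrt V$, and let $\phi$ satisfy $|\phi'|\le1$ and $|\phi''|\le2$. We have $\E\{\tilde F\phi(\tilde F)\}=V^{-1/2}\mathcal E(G,\phi(\tilde F))$. A Taylor expansion of $\nabla_e\phi(\tilde F)$ gives
\begin{align*}
\big|\E\{\tilde F\phi(\tilde F)\}-\E\{\Gamma\phi'(\tilde F)\}/V\big|
&\le\frac1{2V^{3/2}}\sum_e\omega_e\E\{|\nabla_eG|(\nabla_eF)^2\}\\
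&\le\frac{4\Delta}{V^{3/2}}\{\mathcal E(G,G)\mathcal E(F,F)\}^{1/2}\le\frac{8\Delta^2\sqrt n}V.
\end{align*}
Replacing $\Gamma/V$ by one costs at most $\Var(\Gamma)^{1/2}/V\le8\Delta^2V^{-1/2}$. The Wasserstein distance is at most the supremum of $|\E\{\tilde F\phi(\tilde F)-\phi'(\tilde F)\}|$ over such $\phi$ \citep[Theorem 3.1]{Ross2011}, which completes the proof.
\end{proof}

Let $\bar Y_i=\E\{Y_i(D^{(i,r_n)})\mid D\}$. Define $\bar U_i$ as $U_i$ with $\bar Y_i$ in place of $Y_i$, keeping $H$ and $\beta$ unchanged. The $\bar U_i$ are $r_n$-local and uniformly bounded. Put $\bar\sigma_n^2=\Var(n^{-1/2}\sum_i\bar U_i)$.

\begin{lemma}\label{lem:linear}
Under Assumptions \ref{a:design}--\ref{a:local}, the following hold.
\begin{itemize}
\item[(a)] $\sqrt n(\hat\tau-\tau)=n^{-1/2}\sum_i(\bar U_i-\E\bar U_i)+o_\PP(1)$ and $\bar\sigma_n-\sigma_n\to0$.
\item[(b)] For fixed matrices $Q\succeq0$ with $\|Q\|=O(n^{1/2})$,
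\[
\hat\sigma(Q)=\{n^{-1}\E(\bar U^\top Q\bar U)\}^{1/2}+o_\PP(1).
\]
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
Let $\Delta=\max_i|\N(i,2r_n)|$, so that $\Delta^2=o(n^{1/2})$. By Jensen's inequality, $\E|Y_i-\bar Y_i|\le\theta_{n,r_n}$. Boundedness gives $\E\|Y-\bar Y\|^2=O(n\theta_{n,r_n})=o(1)$, and hence $\E\|U-\bar U\|^2=o(1)$.

(a) It follows that $n^{-1/2}\sum_i(U_i-\bar U_i)\to0$ in $L^2$. Since $\sum_i\E U_i=0$, we obtain $n^{-1/2}\sum_i\E\bar U_i\to0$ and $\bar\sigma_n-\sigma_n\to0$. The vector $\zeta=n^{-1}\sum_iw_iC_i(Y_i-C_i^\top\beta)$ has mean zero. Replacing $Y_i$ by $\bar Y_i$ changes it by $o(n^{-1/2})$ in $L^2$. Lemma \ref{lem:limit}(a) therefore shows that $\zeta$ and $\hat H-H$ are both $O_\PP(\Delta/\sqrt n)$. By Assumption \ref{a:bounded}, $H^{-1}$ is bounded. Hence $\hat\beta-\beta=\hat H^{-1}\zeta=O_\PP(\Delta/\sqrt n)$, and
\[
\sqrt n(\hat\tau-\tau)=\sqrt n\,g^\top H^{-1}\zeta+O_\PP(\Delta^2/\sqrt n)=n^{-1/2}\sum_iU_i+o_\PP(1).
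\]

(b) The same bounds give $\max_i|\hat U_i-U_i|=O_\PP(\Delta/\sqrt n)$, so $\|\hat U-\bar U\|=O_\PP(\Delta)$. Put $\Xi=n^{-1}\bar U^\top Q\bar U$. By the triangle inequality for the seminorm defined by $Q$,
\[
\{\hat\sigma(Q)-\Xi^{1/2}\}^2\le n^{-1}\|Q\|\|\hat U-\bar U\|^2=o_\PP(1).
\]
If $\E\Xi>0$, Lemma \ref{lem:limit}(b) gives
\[
\E\{\Xi^{1/2}-(\E\Xi)^{1/2}\}^2\le\Var(\Xi)/\E\Xi=O(\Delta^2\|Q\|/n)=o(1).
\]
If $\E\Xi=0$, then $\Xi=0$.
\end{proof}

\subsection{Proofs of the results in Section \ref{sec:bound}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Reveal the blocks in a fixed order. Let $\delta^B$ be the increment of the conditional expectation of $X$ when block $B$ is revealed. Orthogonality of the increments and $Q\succeq0$ give
\begin{equation}\label{eq:martingale}
\E(X^\top QX)\ge\sum_B\E\{(\delta^B)^\top Q\delta^B\},\qquad
\Var\Big(\sum_iX_i\Big)=\sum_B\E\Big(\sum_i\delta_i^B\Big)^2.
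\end{equation}
Condition on the blocks revealed before $B$. By independence of the blocks, $\delta_i^B$ is then a function of the treatments in $N_i=\N(i,r)\cap B$ with mean zero. It is invariant under the permutations of $B\setminus N_i$, and so is each of its components in \eqref{eq:slice}. Apply Lemma \ref{lem:block} to the components in $\mathcal V_j$, sum over $j\ge1$, and average over the earlier blocks. This gives
\begin{equation}\label{eq:oneblock}
\E\{(\delta^B)^\top Q\delta^B\}\ge\{1-\rho_B(b+2r)\}\,\E\Big(\sum_i\delta_i^B\Big)^2.
\end{equation}
Summing over $B$ proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coverage}]
(a) By Lemma \ref{lem:linear}(a) and Assumption \ref{a:var}, $\bar\sigma_n/\sigma_n\to1$ and $\bar\sigma_n$ is bounded away from zero. Apply Lemma \ref{lem:limit}(c) to a constant multiple of $\bar U$. The bound is $O(\Delta^2/\sqrt n)=o(1)$, and the result follows from Lemma \ref{lem:linear}(a).

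(b) We have $\|K_n^+\|\le\|K_n\|\le\max_i|\N(i,b_n)|=O(n^{1/2})$. Theorem \ref{thm:main} gives $n^{-1}\E(\bar U^\top K_n^+\bar U)\ge(1-\rho_n)\bar\sigma_n^2$. By Lemma \ref{lem:linear}(b), for every $\epsilon>0$,
\[
\PP\big\{\hat\sigma(K_n^+)/\sigma_n\ge\sqrt{1-\rho_n}-\epsilon\big\}\to1.
\]
Both coverage statements follow from this and part (a).
\end{proof}

\subsection{Proofs of the results in Section \ref{sec:sharp}}

We first verify the properties that the two examples share. Let $n_0$ be the number of units in one copy, and let $K$ be its uniform kernel.

\begin{lemma}\label{lem:example}
Fix $M$ and $\xi$, and let the number of copies grow. The experiments of Section \ref{sec:construction} form a regular sequence with the following properties.
\begin{itemize}
\item[(a)] On $\mathcal C_a^\pm$, the vector $Ku_{a'}^\pm$ equals $\Lambda_{aa'}/32$, and the vector $Ku_{a'}^\mp$ equals $\Lambda'_{aa'}/32$.
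\item[(b)] With $V_0=2sm/(m-1)$,
\[
\E(S^+-S^-)^2=V_0,\qquad\E(S^++S^-)^2=(1-\rho)V_0,\qquad\E(S^+S^-)=-\rho V_0/4.
\]
\item[(c)] In probability, $\hat\sigma^2(K_n^+)/\sigma_n^2\to\E(\psi^\top K^+\psi)/V_0$ and $\hat\sigma^2(K_n)/\sigma_n^2\to\E(\psi^\top K\psi)/V_0$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:example}]
(a) It suffices to show that two core units are within distance $b$ exactly when their cells are linked. Units in the same cell have a common neighbor. Units in distinct linked cells are joined by a path of length $b$. For the converse, cut a shortest path between two core units at each core unit that it visits. A segment that changes cell either traverses a private path and has length $b$, or passes through $J^+$ or $J^-$ and has length $2$. Suppose that the total length is at most $b$. If a segment of the first kind occurs, it is the whole path. Otherwise, all changes of cell take place within $\mathcal C_1^+\cup\mathcal C_2^+$, or all take place within $\mathcal C_1^-\cup\mathcal C_2^-$. In each case the first and last cells are linked.

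(b) Within a block, the variables $2D_l-1$ have mean zero, variance one and covariance $-1/(m-1)$. Thus $\E(S^\pm)^2=s(m-s)/(m-1)$ and $\E(S^+S^-)=-s^2/(m-1)$. The three formulas follow.

We next check regularity. Distinct units of $J^+$ are at distance $2$, and so are distinct units of $J^-$. A path from $J^+$ to $J^-$ must traverse a private path, and some cell of $\mathcal C_1^+$ is linked to a cell of $\mathcal C_1^-$. Hence every unit of $J^+$ is at distance $b+2$ from every unit of $J^-$. The blocks that contain these units have $\rho_B(2)=s/m$ and $\rho_B(b+2)=2s/m$. All other blocks have share $1/m$ at every radius. This proves (i).

The vector $h^\pm$ is supported on the common neighbors of $J^\pm$, so the outcomes are bounded and $1$-local. This proves (ii). We have $\psi_i=0$ outside the core. For a core unit, $\psi_i$ has mean zero and is independent of $D_i$. Hence $\mu_i(t)=0$, which proves (iii), and
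\[
U_i=2(2D_i-1)Y_i=\psi_i.
\]
The entries of $h^\pm$ add to $\pm1$, so the scores in one copy add to $S^+-S^-$. The vectors $\psi$ are independent across copies, and thus $\sigma_n^2=V_0/n_0$. Together with $\pi_i(t)=1/2$ and $\theta_{n,1}=0$, this proves (iv).

(c) Here $\bar U=U$. The matrices $K_n^+$ and $K_n^+-K_n$ are positive semi-definite and block diagonal, with identical blocks $K^+$ and $K^+-K$. Apply Lemma \ref{lem:linear}(b) to both, and subtract to obtain the second limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Take $\xi=0$, and define $h^0=\frac43(u_3^+-u_3^-)$. From \eqref{eq:Lambda},
\[
\Lambda\begin{pmatrix}4\\-3\\0\end{pmatrix}=-\Lambda'\begin{pmatrix}4\\-3\\0\end{pmatrix}=\frac43(\Lambda-\Lambda')\begin{pmatrix}0\\0\\1\end{pmatrix}=\begin{pmatrix}32\\32\\12\end{pmatrix}.
\]
By Lemma \ref{lem:example}(a), the vectors $Kh^+$, $Kh^-$ and $Kh^0$ agree on the core. Their common value is $\pm1$ on $\mathcal C_1^\pm\cup\mathcal C_2^\pm$ and $\pm3/8$ on $\mathcal C_3^\pm$. Outside the core, their entries are at most $7$ in absolute value, and the number of such units does not depend on $M$. As $M\to\infty$, we therefore have
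\begin{gather*}
\|K(h^\pm-h^0)\|=O(1),\qquad\|h^\pm-h^0\|=O(M^{-1/2}),\\
\|Kh^0\|^2=9M^2+O(M),\qquad\|h^0\|^2=1/(9M^2).
\end{gather*}
Define the seminorm $\|y\|_+=(y^\top K^+y)^{1/2}$. Since $\|y\|_+^2\le\|y\|\|K^+y\|\le\|y\|\|Ky\|$, we obtain
\[
\|h^\pm-h^0\|_+=O(M^{-1/4}),\qquad\|h^0\|_+\le1+O(M^{-1}).
\]
Write $\psi=(S^++S^-)h^0+S^+(h^+-h^0)+S^-(h^--h^0)$. Because $|S^\pm|\le s$,
\[
\|\psi\|_+\le|S^++S^-|+O(M^{-1/4}),
\]
uniformly over assignments. Lemma \ref{lem:example}(b) gives
\[
\E(\psi^\top K^+\psi)/V_0\le1-\rho+O(M^{-1/4}).
\]
By Theorem \ref{thm:main}, the same ratio is at least $1-\rho$. Fix $M$ so large that the error term is at most $\epsilon$, and apply Lemma \ref{lem:example}(c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
The kernel equals one on the support of $h^+$ and on that of $h^-$, so $(h^\pm)^\top Kh^\pm=1$. By Lemma \ref{lem:example}(a) and \eqref{eq:psi},
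\[
(h^+)^\top Kh^-=\frac1{32}\begin{pmatrix}4+\xi&-3-\xi\end{pmatrix}\begin{pmatrix}4&16\\16&32\end{pmatrix}\begin{pmatrix}-4+\xi\\3-\xi\end{pmatrix}=1+\frac{\xi^2}8.
\]
Hence $\psi^\top K\psi=(S^++S^-)^2+\xi^2S^+S^-/4$. By Lemma \ref{lem:example}(b), its expectation is $(1-\rho-\rho\xi^2/16)V_0$. This is zero for $\xi^2=16(1-\rho)/\rho$, and Lemma \ref{lem:example}(c) completes the proof.
\end{proof}

\subsection{Proof of the result in Section \ref{sec:repair}}

\begin{proof}[Proof of Theorem \ref{thm:repair}]
We have $Q_n\succeq K_n^+$, $Q_n\succeq L_n$ and $\|Q_n\|\le2\|K_n\|+\|L_n\|=O(n^{1/2})$. Apply \eqref{eq:martingale} with $X=\bar U$ and $Q=Q_n$.

If $B$ is not concentrated, then $\rho_B(2r_n)\le\rho_B(b_n+2r_n)\le\rho_0\le1/2$. Thus \eqref{eq:oneblock} holds with a constant of at least $1-\rho_0$. If $B$ is concentrated, then $\delta^B$ is supported on the units $i$ for which $\N(i,r_n)$ meets $B$. The matrix $L_n$ equals one on this set, so
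\[
(\delta^B)^\top Q_n\delta^B\ge(\delta^B)^\top L_n\delta^B=\Big(\sum_i\delta_i^B\Big)^2.
\]
Summing over blocks gives $n^{-1}\E(\bar U^\top Q_n\bar U)\ge(1-\rho_0)\bar\sigma_n^2$. The coverage statement follows from Lemma \ref{lem:linear} and Theorem \ref{thm:coverage}(a).

For the last statement, put $\Delta_*=\max_i|\N(i,b_n+2r_n)|$. A concentrated block has fewer than $\Delta_*/\rho_0$ members. The set $\N(i,r_n)$ meets at most $\Delta_*$ blocks, and each unit lies in at most $\Delta_*$ of the sets $\N(j,r_n)$. Every row of $L_n$ therefore adds to at most $\Delta_*^3/\rho_0$, which is $O(n^{1/2})$ when $\Delta_*=O(n^{1/6})$.
\end{proof}

\end{document}
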